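# Saturation of Sharp Minimax Estimators at Even Orders of Smoothness in a Class of Deconvolution Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $g$ is estimated from data contaminated by an error with known distribution. The error characteristic function has no zeros and, together with at least one derivative, decays like $\exp(-\gamma|t|^\delta)$. For a kernel of even order $s$, Stefanski (1990) showed that the best mean integrated squared error at a fixed $g$ has order $(\log n)^{-2s/\delta}$, however smooth $g$ is. It is shown here that no estimator of any kind can improve this order if it attains the minimax constant for uniform error over the densities with $|g^{(s)}|\le M$. This holds at every smooth $g$ with $\sup|g^{(s)}|<M$ whose tails are bounded below by a suitable power. At these densities the exact trade-off between the two criteria is determined. The effect is confined to even integers. One estimator attains the minimax constant on every Hölder class whose index is not an even integer, while at even indices adaptation costs an explicit factor, equal to $16\sqrt3/27$ when $s=2$.

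Key Words and Phrases: Adaptation, deconvolution, mean squared error, saturation, superefficiency, uniform convergence.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of $X=U+Z$, where $U$ and $Z$ are independent, $U$ has unknown density $g$, and $Z$ has known density $h$. Put $f=g*h$ and $\varphi_v(t)=\int e^{itx}v(x)\,dx$, and let $\hat\varphi_f$ be the empirical characteristic function of the sample. The estimator of Stefanski and Carroll (1990) with kernel $k$ and bandwidth $\lambda$ is

$$\hat g_k(x)=(2\pi)^{-1}\int_{-1/\lambda}^{1/\lambda}e^{-itx}\,\hat\varphi_f(t)\,\varphi_k(\lambda t)/\varphi_h(t)\,dt. \tag{1.1}$$

Suppose that $\varphi_h$ decays like $\exp(-\gamma|t|^\delta)$ and that $k$ is a symmetric kernel of order $s$, so that $s$ is even. Stefanski (1990, Theorem 2.2) proved that the mean integrated squared error at the best bandwidth satisfies

$$(\log n)^{2s/\delta}\,\mathrm{MISE}_n\to(2\gamma)^{2s/\delta}\{\varphi_k^{(s)}(0)/s!\}^2\int (g^{(s)})^2. \tag{1.2}$$

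He also observed that this limit is reached with bandwidths not depending on $g$, and he bounded the uniform error by a multiple of $(\log n)^{-s/\delta}$.

These orders are minimax; see Carroll and Hall (1988), Fan (1991) and, for uniform error, Lounici and Nickl (2011). A minimax bound says nothing about a fixed $g$, however, and (1.2) looks like a defect of the kernel. If $\varphi_k=1$ near the origin, the limit is zero. Later work suggests that this improvement is free. Lounici and Nickl (2011) gave one linear estimator with the minimax uniform rate on every Hölder class. Efromovich (1997) obtained adaptation with exact constants for periodic Sobolev classes. For classes of supersmooth densities, Butucea and Tsybakov (2008) found a minimax estimator that is superefficient at every density of the class, and they conjectured that this is a general feature of problems in which bias dominates.

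This paper shows that the improvement is not free for the orders $s$ covered by (1.2). Suppose that an estimator, linear or not, attains the minimax constant for uniform error over $\{|g^{(s)}|\le M\}$ for every $M$. Then (1.2), with a specific nonzero value of $\varphi_k^{(s)}(0)$, is a lower bound for its MISE at each smooth density with sufficiently heavy tails. More generally, the least MISE compatible with any prescribed uniform guarantee is found exactly at these densities. No such conflict occurs when $s$ is not an even integer. The same dichotomy governs adaptation to unknown smoothness.

The analytic input is an inequality of Hörmander (1954), which extends that of Bohr and Favard. The duality argument and the use of intersecting intervals come from optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994). Comparing alternatives drawn from two different classes is a standard way to bound adaptive risk (Cai and Low, 2005). Costs of superefficiency and adaptation are known in direct problems (Lepski, 1992; Brown, Low and Zhao, 1997), where they are caused by random error. Here the random error is negligible.

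## 2. Asymptotic Results

Two conditions on $h$ are assumed throughout. The first is condition (A2) of Stefanski (1990). The second is of the kind usual in lower bounds for this problem.

(A2) $\varphi_h$ is real and has no zeros, and $1/\varphi_h(t)\sim\alpha t^\beta\exp(\gamma t^\delta)$ as $t\to\infty$, with $\alpha,\gamma,\delta>0$.

(A3) For some integer $q\ge1$, $\varphi_h$ has $q$ continuous derivatives for large $t$, and $\limsup_{t\to\infty}t^{-\delta}\log|\varphi_h^{(j)}(t)|\le-\gamma$ for $j\le q$.

Normal and symmetric stable errors satisfy both conditions, for every $q$. From now on

$$\lambda=\lambda_n=\{2\gamma/(\log n-\sqrt{\log n}\,)\}^{1/\delta}\sim(2\gamma/\log n)^{1/\delta}.$$

**Classes and risks.** For $s>0$ write $s=m+\theta$, with $m$ an integer and $0<\theta\le1$, and put

$$[v]_s=\sup_{x\ne y}|v^{(m)}(x)-v^{(m)}(y)|/|x-y|^\theta .$$

For integer $s$ this is $\|v^{(s)}\|_\infty$. Let $G(s,M)$ be the set of densities with $[g]_s\le M$. For any sequence of estimators $\tilde g$, define $\mathrm{MISE}_n=E\int(\tilde g-g)^2$ and

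$$C(\tilde g;s,M)=\limsup_{n\to\infty}\ (M\lambda^s)^{-1}\sup_{g\in G(s,M)}E\|\tilde g-g\|_\infty .$$

Define $C_0(\tilde g;s,M)$ in the same way with $\sup_xE|\tilde g(x)-g(x)|$ in place of $E\|\tilde g-g\|_\infty$. Then $C_0\le C$. Lower bounds are proved for $C_0$ and upper bounds for $C$.

**Constants.** Let $\mathcal S$ be the set of real Schwartz functions whose Fourier transforms have compact support in $(-1,1)$. Let $\mathcal N$ be the set of bounded continuous real functions $u$ such that $\psi*u=0$ for all $\psi\in\mathcal S$. Put

$$K_s=\sup\{u(0):u\in\mathcal N,\ [u]_s\le1\}.$$

For integer $s$ this is the constant of Favard (1937). As optimal recovery would suggest, $K_s$ is the least possible value of both $C_0$ and $C$; this follows from Theorems 2.1(ii) and 2.3. Call $\tilde g$ *sharp* on $G(s,M)$ if $C_0(\tilde g;s,M)=K_s$.

For even $s$ define

$$Q_s(a)=\frac4\pi\sum_{j\ge1}\frac{\sin\{j\pi(1-a)/2\}}{j^{s+1}},\qquad |a|\le1 .$$

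This is a rescaled Bernoulli polynomial. By Lemmas 3.3 and 3.4 it is concave and $Q_s(0)=K_s$. Termwise differentiation gives

$$d_s:=Q_s'(0)=2^{1-s}(1-2^{1-s})\zeta(s)>0 .$$

Put $K_s^*=\max Q_s$ when $s$ is an even integer, and $K_s^*=K_s$ otherwise. Thus $K_s^*>K_s$ exactly when $s$ is an even integer. For example,

$$Q_2(a)=\frac{\pi^2}{24}(1-a^2)(3+a),\qquad K_2=\frac{\pi^2}8,\qquad d_2=\frac{\pi^2}{24},\qquad \frac{K_2^*}{K_2}=\frac{16\sqrt3}{27}.$$

**Kernels.** Let $\mathcal K_s$ consist of the $k\in\mathcal S$ with $\int k=1$ and $\int y^jk(y)\,dy=0$ for $1\le j\le m$. Let $\mathcal K_\infty$ consist of the $k\in\mathcal S$ with $\varphi_k=1$ near zero. Put

$$V_s=\{v:[v]_s\le1,\ v(0)=\dots=v^{(m)}(0)=0\},\qquad b_s(k)=\sup_{v\in V_s}|k*v(0)|.$$

The supremum is finite because $|v(y)|\le|y|^s$ on $V_s$. Write $k_\lambda(x)=k(x/\lambda)/\lambda$, so that $E\hat g_k=k_\lambda*g$. A kernel in $\mathcal K_s$ reproduces polynomials of degree at most $m$. Hence, for any bandwidth,

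$$\|k_\lambda*v-v\|_\infty\le b_s(k)[v]_s\lambda^s,\qquad |1-\varphi_k(t)|\le2b_s(k)|t|^s. \tag{2.1}$$

The second inequality is the first applied to sinusoids, and it implies $\|\varphi_k\|_\infty\le1+2b_s(k)$. For even $s$ put $c(k)=\int y^sk(y)\,dy/s!$ and

$$P(a)=Q_s(\sigma a),\qquad \sigma=(-1)^{s/2+1}.$$

### 2.1. Mean Integrated Squared Error

Let $s$ be even. Call a density $g$ *regular* if $g^{(s)}$ is uniformly continuous and square integrable, and

$$\inf_x\,(1+|x|)^{2q}g(x)>0. \tag{2.2}$$

Cauchy densities are always regular. With normal or stable errors, any power may be used in (2.2), so all Student densities are regular too.

THEOREM 2.1. Let $s$ be even, $M>0$ and $K_s\le\kappa<\infty$. For regular $g$ with $\|g^{(s)}\|_\infty<M$, put

$$\ell_g(x)=M\,\{Q_s(|g^{(s)}(x)|/M)-\kappa\}_+ .$$

(i) If $C_0(\tilde g;s,M)\le\kappa$, then for every such $g$ and every $x$,

$$\liminf\lambda^{-s}E|\tilde g(x)-g(x)|\ge\ell_g(x). \tag{2.3}$$

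Consequently

$$\liminf\lambda^{-2s}\,\mathrm{MISE}_n\ge\int\ell_g^2,\qquad \liminf\lambda^{-s}E\|\tilde g-g\|_\infty\ge\|\ell_g\|_\infty. \tag{2.4}$$

(ii) There is an estimator with $C(\tilde g;s,M)\le\kappa$ for which, at every such $g$, the lower limits in (2.3) and (2.4) are limits and equality holds.

COROLLARY 2.1.1. If $s$ is even and $\tilde g$ is sharp on $G(s,M)$, then $\liminf(\log n)^{2s/\delta}\,\mathrm{MISE}_n>0$ at every regular $g$ with $\|g^{(s)}\|_\infty<M$.

COROLLARY 2.1.2. If $s$ is even and $\tilde g$ is sharp on $G(s,M)$ for every $M$, then at every regular $g$

$$\liminf\,(\log n)^{2s/\delta}\,\mathrm{MISE}_n\ge(2\gamma)^{2s/\delta}\,d_s^2\int(g^{(s)})^2. \tag{2.5}$$

An estimator of the form (1.1), with a kernel depending on $n$, has $C=K_s$ for every $M$ and attains this bound at every regular $g$.

PROOF OF THEOREM 2.1. (i) Fix $g$ and $x_0$, and put $a=g^{(s)}(x_0)/M$. A translate of the function $e$ in Lemma 3.3 gives $u\in\mathcal N$ with

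$$\|u^{(s)}+a\|_\infty\le1,\qquad |u(0)|=Q_s(|a|).$$

Fix $0<\tau<1<\rho$. Let $\psi_R(y)=\rho^{-s}u(\rho y)w(y/R)$ be the function of Lemma 3.2, and set

$$g_n(x)=g(x)+\tau M\lambda^s\psi_R(y),\qquad y=(x-x_0)/\lambda .$$

For $|x-x_0|\le\lambda^{1/2}$, writing $w$ for $w(y/R)\in[0,1]$,

$$g_n^{(s)}(x)/M=(1-\tau w)a+\tau w\{a+u^{(s)}(\rho y)\}+O(1/R)+o(1).$$

The sum of the first two terms has modulus at most $1-(1-\tau)(1-|a|)<1$. Fix $R$ so large that the third term is less than half of this margin. For $|x-x_0|>\lambda^{1/2}$, the term $\psi_R^{(s)}(y)$ tends to zero uniformly, while $\|g^{(s)}\|_\infty<M$. Hence $[g_n]_s\le M$ for large $n$. By Lemma 3.6, $g_n$ is eventually a density, and the total variation distance between the laws of the sample under $g_n$ and under $g$ tends to zero.

Put $Y=\{\tilde g(x_0)-g(x_0)\}/(M\lambda^s)$ and $p=\tau\rho^{-s}u(0)$. The hypothesis gives $E_{g_n}|Y-p|\le\kappa+o(1)$. Since $\min(|Y-p|,|p|)$ is bounded, it follows that

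$$E_g\min(|Y-p|,|p|)\le\kappa+o(1).$$

Now $|Y|\ge|p|-\min(|Y-p|,|p|)$, so $\liminf E_g|Y|\ge|p|-\kappa$. Letting $\tau$ and $\rho$ tend to one proves (2.3). Jensen's inequality and Fatou's lemma give (2.4).

(ii) Take the kernels $k_j$, the constants $b_j,c_j,B$ and the integers $J_n$ of Lemma 3.5. Write $\hat g_j$ for $\hat g_{k_j}$, and put $\epsilon=M\lambda^s$. Let $i=i_n$ minimize $b_j$ over $j\le J_n$. Then $b_i\to P(0)=K_s$, so $\kappa_n=\max(\kappa,b_i)\to\kappa$. Define

$$\overline g=\min_{j\le J_n}(\hat g_j+b_j\epsilon),\qquad \underline g=\max_{j\le J_n}(\hat g_j-b_j\epsilon),$$

$$I(x)=[\,\overline g(x)-\kappa_n\epsilon,\ \underline g(x)+\kappa_n\epsilon\,].$$

The interval $I(x)$ contains $\hat g_i(x)$. Let $\tilde g(x)$ be the point of $I(x)$ nearest to $\hat g_0(x)$.

If $g\in G(s,M)$, then (2.1) and Lemma 3.1 give

$$\underline g-(1+2B)W_n\le g\le\overline g+(1+2B)W_n .$$

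Every point of $I(x)$ is therefore within $\kappa_n\epsilon+(1+2B)W_n$ of $g(x)$. This proves $C(\tilde g;s,M)\le\kappa$.

Now let $g$ be regular with $\|g^{(s)}\|_\infty<M$, and put $a=g^{(s)}(x)/M$. By Lemma 3.5,

$$(\overline g-g)/\epsilon\to P(a),\qquad(\underline g-g)/\epsilon\to-P(-a),\qquad(\hat g_0-g)/\epsilon\to0,$$

where in each case the supremum over $x$ of the error tends to zero in mean square. In the same sense,

$$(\tilde g-g)/\epsilon\to\{P(a)-\kappa\}_+-\{P(-a)-\kappa\}_+ .$$

Concavity and $d_s>0$ give $Q_s(-|a|)\le K_s\le\kappa$. The modulus of the limit is thus $\ell_g(x)/M$. This proves the pointwise and uniform assertions, and the integrated assertion on every bounded interval.

Finally, $\tilde g$ lies between $\hat g_0$ and $\hat g_i$. With the remainders $r_j$ of Lemma 3.5,

$$\lambda^{-s}|\tilde g-g|\le B|g^{(s)}|+|r_0|+|r_i|.$$

The contribution of $\{|x|>A\}$ to $\lambda^{-2s}\mathrm{MISE}_n$ therefore has upper limit at most $B^2\int_{|x|>A}(g^{(s)})^2$. This tends to zero as $A\to\infty$. ////

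PROOF OF THE COROLLARIES. Take $\kappa=K_s$. The function $|g^{(s)}|$ is continuous, square integrable and not identically zero, so it takes all small positive values. Since $d_s>0$, the function $\ell_g$ is positive on an open set. This gives Corollary 2.1.1.

As $M\to\infty$,

$$M\{Q_s(|g^{(s)}(x)|/M)-K_s\}\to d_s|g^{(s)}(x)| .$$

Hence (2.3), Jensen's inequality and Fatou's lemma give (2.5).

For attainment use $\hat g_i$, with $i=i_n$ as above. It does not depend on $M$, and $b_i\to K_s$, so $C=K_s$ for every $M$. By Lemma 3.4, $b_i+ac_i\ge P(a)$ for all $|a|\le1$. Each limit point of $c_i$ is therefore the slope of a supporting line of $P$ at zero, and so $c_i\to\sigma d_s$. Lemma 3.5 now gives $\lambda^{-2s}\mathrm{MISE}_n\to d_s^2\int(g^{(s)})^2$. ////

The next result shows that the conflict disappears when $s$ is not an even integer, since then $K_s^*=K_s$.

THEOREM 2.2. For each $s>0$ there is an estimator of the form (1.1), with a kernel depending on $n$, such that $C(\tilde g;s,M)\le K_s^*$ for all $M$, and $\mathrm{MISE}_n=o\{(\log n)^{-2s/\delta}\}$ whenever $\int|t|^{2s}|\varphi_g(t)|^2dt<\infty$.

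PROOF. By Lemma 3.4 there are kernels in $\mathcal K_\infty$ along which $b_s\to K_s^*$. Move along this sequence so slowly that the kernel $k$ used at sample size $n$ has $\varphi_k=1$ on $[-\lambda^{1/2},\lambda^{1/2}]$. The bound on $C$ follows from (2.1) and Lemma 3.1. Also by (2.1), the integrated squared bias is at most

$$(2/\pi)\,b_s(k)^2\lambda^{2s}\int_{|t|>\lambda^{-1/2}}|t|^{2s}|\varphi_g(t)|^2dt=o(\lambda^{2s}).$$

The integrated variance is negligible by Lemma 3.1. ////

Remarks: 1) The right side of (2.5) is that of (1.2) with $|\varphi_k^{(s)}(0)|=s!\,d_s$. For standard normal errors and $s=2$, every estimator that is sharp for all $M$ has

$$\liminf(\log n)^2\,\mathrm{MISE}_n\ge(\pi^4/576)\int(g'')^2$$

at regular densities. This includes the Cauchy density, at which any kernel in $\mathcal K_\infty$ gives an MISE smaller than every power of $1/\log n$.

2) By (2.3), when $s$ is even, a sharp estimator has $\sup_xE|\tilde g(x)-g(x)|$ of the full minimax order at every regular $g$ with $\|g^{(s)}\|_\infty<M$. The superefficiency found by Butucea and Tsybakov (2008) therefore does not extend to these classes, although bias dominates.

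3) The perturbations that the data cannot detect are those with a spectral gap. At a point where $g^{(s)}=aM$, the class allows their $s$th derivative the asymmetric range $[-(1+a)M,(1-a)M]$. For even $s$, a slight asymmetry raises the attainable peak of the perturbation to first order in $a$. For odd $s$, reflection shows that asymmetry cannot raise it.

4) Condition (2.2) is used only in Lemma 3.6. No lower bound is claimed at densities with lighter tails.

### 2.2. Uniform Error with Unknown Smoothness

THEOREM 2.3. (i) For all $s,M>0$, every estimator has $C_0(\tilde g;s,M)\ge K_s$. If in addition $\sup_xE|\tilde g(x)-g(x)|=o(\lambda^s)$ at every Cauchy density, then $C_0(\tilde g;s,M)\ge K_s^*$.

(ii) There is one estimator, depending only on $h$, with $C(\tilde g;s,M)=K_s^*$ for all $s>0$ and $M>0$.

COROLLARY 2.3.1. One estimator is sharp on all the classes $G(s,M)$ for which $s$ is not an even integer. If $s$ is even and $\tilde g$ is sharp on one class $G(s,M)$, then $C_0(\tilde g;s',M')=\infty$ for all $s'>s$ and $M'>0$.

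PROOF. (i) Fix $0<\eta<1/2$, $\rho>1$, and $u\in\mathcal N$ with $[u]_s\le1$. Let $g$ be a Cauchy density so wide that $[g]_s\le\eta M$. By Lemmas 3.2 and 3.6, for fixed large $R$ the functions

$$g_\pm(x)=g(x)\pm(1-2\eta)M\lambda^s\psi_R(x/\lambda)$$

eventually belong to $G(s,M)$, and the total variation distance between their sample laws tends to zero. Their values at zero differ by $2(1-2\eta)M\lambda^s\rho^{-s}|u(0)|$. The two-point bound gives $C_0\ge(1-2\eta)\rho^{-s}|u(0)|$, and hence $C_0\ge K_s$.

For the second assertion only even $s$ and finite $C_0$ need be considered. Let $a^*\in(0,1)$ maximize $Q_s$, and scale a Cauchy density so that $\|g^{(s)}\|_\infty=a^*M$. Apply (2.3) with $\kappa=C_0$ at a point where $|g^{(s)}|=a^*M$. The left side is zero, so $C_0\ge K_s^*$.

(ii) Let $k_1,k_2,\dots$ be dense in $\mathcal K_\infty$ for the Schwartz topology, and write $\hat g_j=\hat g_{k_j}$. Since $|b_s(k)-b_s(k')|\le\int|y|^s|k-k'|$, Lemma 3.4 gives $\inf_jb_s(k_j)=K_s^*$ for every $s$.

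Fix $J\ge2$ and consider the compact set

$$S_J=\{1,\dots,J\}\cup\{s\in(0,J):\operatorname{dist}(s,\mathbb Z)\ge1/J\}.$$

By Lemma 3.7, each function $s\mapsto b_s(k_j)$ is uniformly continuous on $S_J$. Put

$$D=\max_{i,j\le J}\|\hat g_i-\hat g_j\|_\infty .$$

Let $\hat s$ be the smallest point of $S_J$ nearest to $\log D/\log\lambda$, with $\hat s=J$ if $D=0$. Let $\hat\jmath$ be the first $j\le J$ minimizing $b_{\hat s}(k_j)$, and put $\tilde g_J=\hat g_{\hat\jmath}$.

The following estimates are uniform over $s\in S_J$, $M\le J$ and $g\in G(s,M)$. Let $A\ge1$ be a common bound for $Mb_s(k_j)$ and $\|\varphi_{k_j}\|_\infty$, $j\le J$. By (2.1) and Lemma 3.1,

$$\|\hat g_j-g\|_\infty\le Mb_s(k_j)\lambda^s+AW_n .$$

The event $\{AW_n>\lambda^{J+1}\}$ thus contributes $o(\lambda^s)$ to the risk of $\tilde g_J$. Off this event $D\le3A\lambda^s$ for large $n$, and there are two cases.

If $D\le\lambda^s/(2J)$, then $\tilde g_J$ is within $\lambda^s/(2J)$ of every $\hat g_j$, $j\le J$. Otherwise $D/\lambda^s$ lies between two positive constants. Then $|\hat s-s|=O(1/|\log\lambda|)$, and so

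$$b_s(k_{\hat\jmath})\le\min_{j\le J}b_s(k_j)+o(1).$$

Together the two cases give an integer $n_J$ such that, for $n\ge n_J$,

$$\lambda^{-s}E\|\tilde g_J-g\|_\infty\le M\min_{j\le J}b_s(k_j)+1/J .$$

Take the $n_J$ strictly increasing, and use $\tilde g_J$ when $n_J\le n<n_{J+1}$. Each $s>0$ lies in $S_J$ for all large $J$, so $C\le K_s^*$ for all $s$ and $M$. Every Cauchy density lies in some class $G(s+1,M')$, so part (i) gives equality.

The first assertion of the corollary is part of (ii). For the second, take a Cauchy density wide enough to lie in $G(s',M')$ and to satisfy $\|g^{(s)}\|_\infty<M$. With $\kappa=K_s$, the right side of (2.3) is positive at some $x$. The risk there is at least of order $\lambda^s$, and so is not $O(\lambda^{s'})$. ////

Remarks: 1) Bandwidths that do not depend on $g$ give the right uniform rate for every $s$. Theorem 2.3 shows how far this extends to constants: adaptation is free unless $s$ is an even integer, and then it costs exactly the factor $K_s^*/K_s$.

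2) The factor is small, about $1.026$ for $s=2$. Declining to pay it changes the rate of convergence on every smoother class.

## 3. Some Technical Lemmas

The first lemma disposes of the random error.

LEMMA 3.1. There are random variables $W_n\ge0$ such that, for large $n$, all $k\in\mathcal S$ and $p=2,\infty$,

$$\|\hat g_k-k_\lambda*g\|_p\le\|\varphi_k\|_\infty W_n,$$

and $\sup_gEW_n^2=o(\lambda^N)$ for every $N$.

PROOF. Put

$$W_n^2=\lambda^{-1}\int_{|t|\le1/\lambda}|\hat\varphi_f-\varphi_f|^2\varphi_h^{-2}\,dt .$$

The two bounds follow from the Parseval relation and the Cauchy–Schwarz inequality. Since $E|\hat\varphi_f-\varphi_f|^2\le1/n$, condition (A2) gives $EW_n^2=O\{\lambda^{-2-2|\beta|}\exp(-\sqrt{\log n}\,)\}$. ////

Fix $w\in\mathcal S$ with $0\le w\le w(0)=1$. One choice is the normalized square of a function whose transform is even, smooth, nonnegative and compactly supported in $(-1/2,1/2)$. A function is called rapidly decreasing if it is bounded and is $O(|y|^{-N})$ for every $N$.

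LEMMA 3.2. Let $u\in\mathcal N$, $[u]_s<\infty$ and $\rho>1$. Put $\psi_R(y)=\rho^{-s}u(\rho y)w(y/R)$. Then $\psi_R$ is rapidly decreasing, its transform vanishes for $|t|\le\rho-1/R$, and

$$\limsup_{R\to\infty}[\psi_R]_s\le[u]_s .$$

If $s$ is an integer, the derivatives of $\psi_R$ up to order $s$ are rapidly decreasing, and uniformly almost everywhere

$$\psi_R^{(s)}(y)=u^{(s)}(\rho y)w(y/R)+O(1/R).$$

PROOF. For $|t|\le\rho-1/R$, the real and imaginary parts of $z\mapsto e^{itz/\rho}w\{z/(\rho R)\}$ belong to $\mathcal S$. This gives the assertion about the transform.

A bounded function with $[u]_s<\infty$ has bounded derivatives up to order $m$. By Leibniz's rule,

$$\psi_R^{(m)}(y)=\rho^{-\theta}u^{(m)}(\rho y)w(y/R)+r(y),\qquad\|r\|_\infty+\|r'\|_\infty=O(1/R).$$

The first term has $\theta$-Hölder seminorm at most $[u]_s+O(R^{-\theta})$, and $[r]_\theta=O(1/R)$. The remaining assertions also follow from Leibniz's rule. ////

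The next lemma is the even case of the inequality of Hörmander (1954). A proof by counting zeros is included for completeness.

LEMMA 3.3. Let $s$ be even and $|a|\le1$. Then

$$\sup\{u(0):u\in\mathcal N,\ \|u^{(s)}+a\|_\infty\le1\}=P(a). \tag{3.1}$$

There is a periodic $e\in\mathcal N$ with $\|e^{(s)}+a\|_\infty\le1$, maximum $P(a)$ and minimum $-P(-a)$.

PROOF. If $|a|=1$, an admissible $u$ is bounded and $u^{(s)}$ has one sign. Then $u$ is constant, and hence zero. Also $P(\pm1)=0$.

Let $|a|<1$, put $\vartheta=\pi(1-a)/2$, and define

$$e(y)=\frac{4\sigma}\pi\sum_{j\ge1}j^{-s-1}\sin(j\vartheta)\cos(jy).$$

Then $e\in\mathcal N$, and $e^{(s)}$ equals $-1-a$ for $|y|<\vartheta$ and $1-a$ for $\vartheta<|y|\le\pi$. So $e^{(s-1)}$ has at most two zeros per period. By Rolle's theorem the same holds for $e'$, whose zeros are therefore $0$ and $\pi$. The extreme values of $e$ are thus

$$e(0)=\sigma Q_s(a),\qquad e(\pi)=-\sigma Q_s(-a).$$

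Neither is zero, because $e$ has mean zero and is not constant. Since $Q_s(0)>0$, it follows that $Q_s>0$ on $(-1,1)$. This identifies the maximum and the minimum.

Suppose that an admissible $u$ has $u(0)>\max e$. Take $\tau<1<\rho$ close to one and $R$ large. By Lemma 3.2, $\psi=\tau\psi_R$ has $\psi(0)>\max e$, and $\psi^{(s)}$ takes values in a compact subset of $(-1-a,1-a)$. For large $N$ the periodic function

$$p(y)=\sum_{i\in\mathbb Z}\psi(y+2\pi Ni)$$

has the same two properties. It is orthogonal to the trigonometric polynomials in $y/N$ of degree less than $N$, and so is $e$.

Shrink and translate $p$ so that $p$ and $e$ attain the same maximum at a common point $y_0$, and put $H=e-p$. Then $H^{(s)}$ has the sign of $e^{(s)}$ almost everywhere. Thus $H^{(s-1)}$ is strictly monotone on each of $2N$ arcs, and has at most $2N$ zeros in a period of length $2\pi N$.

On the other hand, orthogonality forces $H$ to change sign at least $2N$ times in that period. So $H'$ has at least $2N$ zeros at which $H\ne0$, and a further zero at $y_0$, where $H=0$. Rolle's theorem gives at least $2N+1$ zeros of $H^{(s-1)}$, a contradiction. ////

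LEMMA 3.4. (i) For even $s$ and $|a|\le1$,

$$\inf_{k\in\mathcal K_s}\{b_s(k)+a\,c(k)\}=P(a).$$

In particular $P$ and $Q_s$ are concave.

(ii) For every $s>0$, $\inf_{k\in\mathcal K_\infty}b_s(k)=K_s^*$.

PROOF. The following minimax theorem is used (Sion, 1958). If $V$ is compact and convex, $\mathcal K$ is convex, and $F(k,v)$ is affine in each variable and continuous in $v$, then $\inf_k\max_vF=\max_v\inf_kF$.

Take $F(k,v)=v(0)-k*v(0)$. The set $V_s$ is convex and symmetric, and it is compact for locally uniform convergence. On $V_s$, $F$ is continuous in $v$ by dominated convergence.

(i) Let $v$ range over the functions $v_0(y)-ay^s/s!$, $v_0\in V_s$. Then $\max_vF(k,v)=b_s(k)+ac(k)$. A function $u$ admissible in (3.1) differs from such a $v$ by a polynomial of degree less than $s$, and $k*u=0$. Hence

$$u(0)=F(k,u)\le b_s(k)+ac(k),$$

and the infimum is at least $P(a)$.

Conversely, let $v$ attain the maximum in the minimax theorem. The affine function $F(\cdot,v)$ is bounded below on the affine space $\mathcal K_s$, so it is constant there and equals the infimum in question. Thus $\psi*v(0)=0$ for every $\psi\in\mathcal S$ with $\varphi_\psi(t)=O(|t|^s)$ at zero. This family is translation invariant, so $\psi*v\equiv0$ for all such $\psi$.

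Fix $k\in\mathcal K_s$ and put $u=v-k*v$, which is bounded by (2.1). For any $\psi\in\mathcal S$,

$$\psi*u=(\psi-\psi*k)*v=0,$$

so $u\in\mathcal N$. Also $(k*v)^{(s)}=k^{(s)}*v=0$, so $u^{(s)}=v^{(s)}$ and $u$ is admissible in (3.1). Therefore the infimum equals $u(0)\le P(a)$.

(ii) If $k\in\mathcal K_\infty$, then (2.1) applied to $u\in\mathcal N$ gives $b_s(k)\ge K_s$. For even $s$ we have $c(k)=0$, so (i) gives $b_s(k)\ge\max P=K_s^*$.

For the converse, repeat the preceding argument with $\mathcal K_\infty$ and $V_s$. It yields $v\in V_s$ such that $\psi*v=0$ whenever $\psi\in\mathcal S$ and $\varphi_\psi$ vanishes near zero. For fixed $k\in\mathcal K_\infty$, the function $u=v-k*v$ again lies in $\mathcal N$, and $u(0)=\inf_{\mathcal K_\infty}b_s$.

The Fourier transform of $k*v$ is supported at the origin, so $k*v$ is a polynomial. Its degree is at most $s$, because $k*v=v-u=O(|y|^s)$ at infinity.

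If $s$ is not an integer, it follows that $[u]_s=[v]_s\le1$, and so $u(0)\le K_s$.

If $s$ is an integer, then $\|u^{(s)}+a\|_\infty\le1$ for the constant $a=(k*v)^{(s)}$, and $|a|\le1$ because $u$ is bounded. For even $s$, (3.1) gives $u(0)\le K_s^*$. For odd $s$, the function $\{u(y)+u(-y)\}/2$ lies in $\mathcal N$ and has $s$th derivative

$$\tfrac12\{u^{(s)}(y)+a\}-\tfrac12\{u^{(s)}(-y)+a\}.$$

This has modulus at most one, so $u(0)\le K_s$. ////

LEMMA 3.5. Let $s$ be even. There are kernels $k_0\in\mathcal K_\infty$ and $k_1,k_2,\ldots\in\mathcal K_s$, a constant $B$, and integers $J_n\to\infty$ with the following properties, in which $b_j=b_s(k_j)$ and $c_j=c(k_j)$.

(i) $|c_j|\le b_j\le B$, and $\min_{j\le J}(b_j+ac_j)\to P(a)$ as $J\to\infty$, uniformly for $|a|\le1$.

(ii) If $g$ is regular and $\hat g_{k_j}-g=\lambda^s(c_jg^{(s)}+r_j)$, then $E\max_{j\le J_n}\|r_j\|_p^2\to0$ for $p=2,\infty$.

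PROOF. For $k\in\mathcal K_s$, Taylor's formula with integral remainder gives a rapidly decreasing function $\Phi_k$ such that

$$k*v(0)-v(0)=\int\Phi_k\,v^{(s)}\qquad\text{whenever }[v]_s<\infty .$$

Thus $b_s(k)=\int|\Phi_k|$ and $c(k)=\int\Phi_k$, so $|c(k)|\le b_s(k)$.

For each rational $a\in(-1,1)$ and each integer $i\ge1$, use Lemma 3.4 to choose a kernel whose constants $b,c$ satisfy

$$b+ac\le P(a)+(1-|a|)/i .$$

Put $\Lambda=\max|P'|$, so that $P(a)\le\Lambda(1-|a|)$. Subtracting the display from $b\pm c\ge0$ gives $|c|\le\Lambda+1$, and then $b\le K_s^*+\Lambda+2$. Enumerate these kernels and adjoin any $k_0\in\mathcal K_\infty$. The minima in (i) converge at every rational $a\in(-1,1)$ and have a common Lipschitz constant, so they converge uniformly.

Let $J_n$ increase so slowly that $\int|y\,\Phi_{k_j}(y)|\,dy\le\lambda^{-1/2}$ for $j\le J_n$. With $z=g^{(s)}$,

$$Er_j(x)=\int\Phi_{k_j}(y)\{z(x+\lambda y)-z(x)\}\,dy .$$

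Splitting the integral at $|y|=\lambda^{-3/4}$ gives

$$\|Er_j\|_p\le B\sup_{|t|\le\lambda^{1/4}}\|z(\cdot+t)-z\|_p+2\lambda^{1/4}\|z\|_p .$$

This tends to zero for $p=2,\infty$, since $z$ is square integrable and uniformly continuous, hence bounded. Finally, Lemma 3.1 gives $\|r_j-Er_j\|_p\le(1+2B)\lambda^{-s}W_n$. ////

LEMMA 3.6. Let $g$ be a density satisfying (2.2). Let $\psi$ be real, continuous and rapidly decreasing, with $\varphi_\psi=0$ on $[-\rho_1,\rho_1]$ for some $\rho_1>1$. For fixed $x_0$ put

$$g_n(x)=g(x)+\lambda^s\psi\{(x-x_0)/\lambda\}.$$

Then $g_n$ is a density for large $n$, and the total variation distance between the laws of $(X_1,\dots,X_n)$ under $g_n$ and under $g$ tends to zero.

PROOF. The difference $\Delta=g_n-g$ has integral zero and is $O\{\lambda^s(1+|x|)^{-2q}\}$ uniformly in $x$. So $g_n$ is eventually a density.

Since $h$ gives positive mass to a bounded interval, $f=g*h$ also satisfies (2.2). Put $F=\varphi_\Delta\varphi_h$. By the Parseval relation, for a constant $A$,

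$$\chi^2:=\int\frac{(\Delta*h)^2}{f}\le A\int(1+x^{2q})(\Delta*h)^2=\frac{A}{2\pi}\int\big(|F|^2+|F^{(q)}|^2\big).$$

The function $\varphi_\Delta(t)=\lambda^{s+1}e^{itx_0}\varphi_\psi(\lambda t)$ vanishes for $|t|\le\rho_1/\lambda$, and its derivatives up to order $q$ are bounded uniformly in $n$. Choose $\gamma_1<\gamma$ with $\gamma_1\rho_1^\delta>\gamma$. Condition (A3) gives

$$\chi^2=O\big[\exp\{-2\gamma_1(\rho_1/\lambda)^\delta\}\big]=o(1/n).$$

The squared total variation distance between the sample laws is at most $(1+\chi^2)^n-1$, which tends to zero. ////

LEMMA 3.7. For $k\in\mathcal S$, the function $s\mapsto b_s(k)$ is continuous on each interval $(m,m+1)$.

PROOF. Let $s_i\to s$ within this interval, and let $v_i\in V_{s_i}$ attain $b_{s_i}(k)$. Every subsequence of $\{v_i\}$ has a further subsequence converging locally uniformly to a member of $V_s$, and $|v_i(y)|\le1+|y|^{m+1}$. Dominated convergence gives $\limsup b_{s_i}(k)\le b_s(k)$.

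Conversely, take $v\in V_s$. Truncate $v^{(m)}$ at a high level, convolve with a smooth density of small support, subtract the value at zero, and integrate $m$ times from zero. The result $v_1$ lies in $V_s$, and $v_1^{(m)}$ is bounded and Lipschitz. By dominated convergence, $k*v_1(0)$ can be made arbitrarily close to $k*v(0)$.

On $(m,m+1)$ the function $s'\mapsto[v_1]_{s'}$ is a finite supremum of convex functions, so it is continuous. Since $|k*v_1(0)|\le b_{s_i}(k)[v_1]_{s_i}$ and $[v_1]_s\le1$, it follows that $\liminf b_{s_i}(k)\ge|k*v_1(0)|$. Hence $\liminf b_{s_i}(k)\ge b_s(k)$. ////
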